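# When Adaptive Clipping Diverges: The Running Mean in Private SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several differentially private SGD algorithms clip each gradient around a running mean of earlier noisy gradients. The convergence proof of AdaCliP replaces this running mean by the true mean gradient. We show that the difference is essential. There is a smooth, strongly convex loss, shared by all users, on which AdaCliP diverges almost surely from every starting point and for every constant learning rate. With a fixed clipping radius, divergence also occurs without noise, and we find the order of the learning rate at which it begins. With fixed coordinate scales $b_i$, the noiseless method converges globally on all strongly convex quadratics if and only if its preconditioner is proportional to $\operatorname{diag}(b_i^{-2})$. Finally, we give a rule for the clipping radius that yields a guarantee of the original form at no extra privacy cost per round.

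## 1 Introduction

Private training usually limits the influence of each user by clipping gradients, and then adds noise proportional to the clipping radius [1]. A smaller clipping region means less noise. Pichapati, Suresh, Yu, Reddi and Kumar [2] therefore proposed AdaCliP, which clips to an ellipsoid centered at the mean gradient. The mean is unknown, so the algorithm uses an exponential average of its own earlier outputs. GeoClip [3] and DP-MacAdam [4] also use such a center.

The convergence theorem in [2] assumes that the center equals the true mean. In the algorithm, however, the center drives the parameters, the parameters move the gradient, and clipping limits how quickly the center can follow. We ask whether this feedback loop is stable, and obtain three answers.

- **It is unstable in general.** The complete algorithm, including its variance estimator, diverges on a smooth strongly convex function of three variables. All users have the same loss, so there is no sampling noise. With a fixed radius, the learning rate must shrink in inverse proportion to the initial gradient, and this order is sharp.
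- **On quadratics there is an exact criterion.** Each fixed ellipsoid has exactly one safe preconditioner, up to scale. Plain SGD steps are safe only for a ball. For every other ellipsoid, including the optimal ones of [2], they can diverge with a Hessian arbitrarily close to the identity.
- **A moving radius repairs the guarantee.** If the radius grows with the length of recent steps, the learning rate can be independent of the starting point.

Section 2 recalls the algorithm and earlier analyses, and Section 3 explains the instability on a small example. Section 4 proves the first two results and Section 5 gives the repair. Three supporting proofs are in the appendix.

**Notation.** Products and quotients of vectors are taken coordinate by coordinate. The norm $\|\cdot\|$ is Euclidean, $\|x\|_M^2=\langle x,Mx\rangle$, and $\operatorname{clip}(x)=x/\max(1,\|x\|)$. A loss is $L$-smooth if its gradient is $L$-Lipschitz. We write $\mathbb E_t$ for expectation given everything before round $t$.

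## 2 Centered clipping for private SGD

### 2.1 The algorithm

The objective is $f=\frac1n\sum_{k=1}^n f_k$. Round $t$ has a center $m^t$, positive scales $b^t$, and a batch $I_t$ of $B$ users. It releases

$$
c^t=b^t\left(\frac1B\sum_{k\in I_t}\operatorname{clip}\Big(\frac{\nabla f_k(\theta^t)-m^t}{b^t}\Big)+\frac{\sigma}{\sqrt B}N^t\right),\qquad N^t\sim\mathcal N(0,I).
\tag{1}
$$

The private gradient is $m^t+c^t$, and the updates are

$$
\theta^{t+1}=\theta^t-\eta P(m^t+c^t),\qquad m^{t+1}=m^t+\alpha c^t .
\tag{2}
$$

Here $\alpha\in(0,1]$ is called $1-\beta_1$ in [2]. The preconditioner $P\succ0$ is the identity unless stated otherwise. AdaCliP starts from $m^0=0$ and sets $b_i^t=(s_i^t\sum_j s_j^t)^{1/2}$, where

$$
(s_i^{t+1})^2=\beta_2(s_i^t)^2+(1-\beta_2)\min\big\{\max\{(c_i^t)^2-\sigma^2(b_i^t)^2,\,h_1\},\,h_2\big\}.
\tag{3}
$$

The bracket in (1) is a Gaussian mechanism. Its privacy accounting is the same for any rule that computes $m^t$ and $b^t$ from earlier releases.

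### 2.2 Previous analyses

Clipping individual gradients can bias SGD when users differ [5, 6]. Islamov et al. [7] show that such a bias can remain even with an exact center. These failures disappear when all users have the same loss.

Karimireddy, He and Jaggi [8] use centered clipping for robust aggregation. The work closest to ours is Clip21 [9]. On one node, it is exactly (1)–(2) with $\alpha=1$, $\sigma=0$ and a ball of radius $r$. Put

$$G=\sqrt{2L\,(f(\theta^0)-\inf f)}.$$

For $G\gg r$, the analysis in [9] requires $\eta L=O(r^2/G^2)$. A variant with two momenta [7] has a learning rate inversely proportional to the initial gradient norm. To our knowledge, it was not known whether any dependence on the starting point is necessary.

Instability caused by saturation is familiar in control. For example, the scalar discrete-time double integrator with saturated feedback can have periodic orbits [10]. The effect studied here is geometric and persists for arbitrarily small steps. It comes from a force that is not a gradient, called a curl force in mechanics [11].

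## 3 Motivation

Suppose that the gradient is much larger than both the center and the ellipsoid. Then $c^t$ has bounded size and points along the gradient. It changes the center, which acts as a velocity. After a change of scale, (2) should therefore behave like

$$\ddot\theta=-\frac{\nabla f(\theta)}{\|\nabla f(\theta)/b\|}.$$

This equation has no friction, and its right side need not be a gradient.

Take $b=(1,2)$ and $f(\theta)=\frac12\|\theta\|^2+\epsilon\theta_1\theta_2$. The vector $y=\nabla f(\theta)/b$ satisfies

$$
\ddot y=-\begin{pmatrix}1&2\epsilon\\ \epsilon/2&1\end{pmatrix}\frac{y}{\|y\|}.
$$

For $\epsilon=0$, the unit circle is an orbit. For $\epsilon>0$, the angular momentum $y_1\dot y_2-y_2\dot y_1$ has derivative $\epsilon(2y_2^2-y_1^2/2)/\|y\|$, whose average on that circle is $3\epsilon/4$. Each turn should thus enlarge the orbit. To prove divergence, we must show that this outward spiral is stable and that it survives discrete steps, noise and changing scales.

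## 4 Theoretical analysis

### 4.1 General framework

Consider the system

$$\dot z=v,\qquad \dot v=-F(z),\tag{4}$$

where $F(\lambda z)=F(z)$ for $\lambda>0$. We use two kinds of field, each with an exceptional set $W$.

- The field is infinitely differentiable outside $W=\{0\}$.
- There are finitely many linear forms, and the field is constant on each open cone where one form is strictly largest. Then $W$ is the complement of these cones.

A solution is *regular* if $z$ starts outside $W$, avoids the origin, and meets $W$ finitely often in bounded time. Each meeting must be a transversal crossing at which exactly two forms are largest. On bounded time intervals, regular solutions persist and vary continuously under small changes of the initial state.

The dilation $\lambda\star(z,v)=(\lambda^2z,\lambda v)$ maps solutions to solutions, with time multiplied by $\lambda$. A state is *attracted* to $x^*\ne0$ if it has a regular solution $x(\cdot)$ such that

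$$\lambda_j^{-1}\star x(t_j)\to x^*$$

for some times $t_j$ and factors $\lambda_j\to\infty$. We call $x^*$ an *expanding attractor* if it attracts a neighborhood of itself. The attracted states then form an open set.

We find such attractors through return maps. Suppose the regular solution from $x^*$ returns transversally to a dilation-invariant section at $\Lambda\star x^*$, with $\Lambda>1$. If the derivative of the return map modulo dilations has spectral radius below one, then $x^*$ is an expanding attractor. The next lemma shows that near an elliptic orbit, expansion implies this stability condition.

**Lemma 1.** *Let $F_\epsilon$ be planar fields as above, whose pieces and boundary rays depend smoothly on $\epsilon$. Suppose $F_0=\nabla U$ for a norm $U$. Suppose also that $F_0$ has a regular periodic solution making one turn with positive angular velocity, and that its return map at fixed energy has nonreal eigenvalues.*

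*For small $\epsilon$, there is a state $x_\epsilon$ that returns after one turn to $\Lambda_\epsilon\star x_\epsilon$. Both depend smoothly on $\epsilon$, the state $x_0$ lies on the periodic solution, and $\Lambda_0=1$. The eigenvalues of the return map modulo dilations at $x_\epsilon$ have modulus $\Lambda_\epsilon^{-5/2}$.*

*Proof.* Choose a unit vector $e\notin W$. Use the section $z=re$, $r>0$, on which the velocity component $v_\perp$ normal to $e$ is positive. Near the periodic solution, the return map is smooth in the state and in $\epsilon$, by transversality. It commutes with dilations. Each piece of (4) has zero divergence, so the return map preserves the flux measure $v_\perp\,dr\,dv$. A dilation multiplies this measure by $\lambda^5$.

Write states on the section as $\lambda\star x$, where $x$ has the same value of $\frac12\|v\|^2+U(z)$ as the periodic solution. The return map becomes

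$$(\lambda,x)\mapsto(\lambda\Lambda_\epsilon(x),\Pi_\epsilon(x)),$$

and the flux measure becomes $\lambda^4h(x)\,d\lambda\,dx$ with $h>0$. Its invariance gives

$$\Lambda_\epsilon(x)^5\,h(\Pi_\epsilon(x))\,|\det \Pi_\epsilon'(x)|=h(x).$$

Since $1$ is not an eigenvalue at $\epsilon=0$, the implicit function theorem gives a fixed point $x_\epsilon$ of $\Pi_\epsilon$. Its two eigenvalues remain complex conjugates, and the last identity shows that their product is $\Lambda_\epsilon^{-5}$. ∎

To compare the algorithm with (4), define its state at scale $S>0$ by

$$x_S^t=(z^t,v^t)=\Big(\frac{\theta^t}{\eta\alpha S^2},\,-\frac{Pm^t}{\alpha S}\Big).$$

Then $x_{\lambda S}^t=\lambda^{-1}\star x_S^t$, and (2) reads

$$
v^{t+1}=v^t-\frac{Pc^t}{S},\qquad z^{t+1}=z^t+\frac{v^t}{S}+\frac{v^{t+1}-v^t}{\alpha S}.
\tag{5}
$$

Call $(z,v)$ *$\zeta$-good* if $\|z\|,\|v\|\le1/\zeta$ and $\operatorname{dist}(z,W)\ge\zeta$. The following lemma is proved in Appendix A.

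**Lemma 2.** *Let $x^*$ be an expanding attractor, let $K$ be a compact set of attracted states with $x^*$ in its interior, and let $A>0$. There is $\zeta>0$, and for each integer $J\ge1$ a constant $C$, such that the following holds for all $\eta$ and $\alpha$.*

*Suppose that $\mathbb E_t\|Pc^t\|^2\le A^2$ always. Suppose also that, for some $S_0\ge C/\alpha$, all $S\ge S_0$ and all $t$,*

$$
\Big\|\frac1J\sum_{j<J}\mathbb E_t\,Pc^{t+j}-F(z^t)\Big\|\le\zeta\quad\text{whenever }x_S^t\text{ is }\zeta\text{-good}.
\tag{6}
$$

*(a) If $x_S^0\in K$ for some $S\ge S_0$, then with probability at least $1-C/(2S)$ we have $\|\theta^t\|\ge\eta\alpha(S+t)^2/C$ for all $t$.*

*(b) Suppose $\sigma>0$ and the entries of $b^t$ stay in a compact subset of $(0,\infty)$. From every initial state, almost surely $\|\theta^t\|+\|m^t\|\to\infty$ and $(\theta^t)$ is unbounded.*

### 4.2 Divergence analysis

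Our main result concerns the complete algorithm (1)–(3).

**Theorem 1.** *Fix $B$, $\beta_2\in[0,1)$, $0<h_1\le h_2$, a positive vector $s^0$, and $\sigma\ge0$, with $\sigma>0$ unless $h_1=h_2$. There are a smooth strongly convex $f:\mathbb R^3\to\mathbb R$ minimized at $0$, a nonempty open cone $\mathcal C$, and a constant $C$ with the following properties. Let every user have loss $f$, and take any $\eta>0$ and $\alpha\in(0,1]$.*

*(a) If $m^0=0$, $\theta^0\in\mathcal C$ and $\|\theta^0\|\ge C(\eta/\alpha+\alpha/\eta)$, then*

$$\|\theta^t\|\ge\frac{\|\theta^0\|+\eta\alpha t^2}{C}\qquad\text{for all }t$$

*with probability at least $1-\frac12\sqrt{C\eta\alpha/\|\theta^0\|}\ge\frac12$. If $\sigma=0$, this holds with certainty.*

*(b) If $\sigma>0$, then from every initial state, almost surely $\|\theta^t\|+\|m^t\|\to\infty$ and $(\theta^t)$ is unbounded.*

The variance estimator makes the size of the force depend on its direction in a complicated way. We only need the following facts about this dependence, which are proved in Appendix B.

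**Lemma 3.** *Under the assumptions of Theorem 1 on the parameters, there is a positive function $\kappa$ on the unit sphere, invariant under permutations and sign changes of coordinates, with the following property.*

*Given a unit vector $u$ and $\zeta>0$, every sufficiently large $J$ admits a tolerance $\varrho>0$ as follows. Suppose that all users have the same loss. Suppose that, with conditional probability at least $1-\varrho$, clipping is active and the direction of $\nabla f(\theta)-m$ is within $\varrho$ of $u$ in each of rounds $t,\dots,t+J-1$. Then*

$$\Big\|\frac1J\sum_{j<J}\mathbb E_t\,c^{t+j}-\kappa(u)u\Big\|\le\zeta .$$

*Proof of Theorem 1.* We use an octagon whose normals are signed permutations of one vector, so that $\kappa$ is the same on all eight sides. A third coordinate lets us start with zero center.

**Step 1: a planar spiral.** Let $R$ be the rotation by $\pi/2$, and define

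$$
\Phi_\epsilon(z)=\max_{0\le j\le3}\max\Big\{\langle R^j(2,1),z\rangle,\ \frac{\langle R^j(1,2),z\rangle}{1+\epsilon}\Big\}.
$$

Let $F_\epsilon(z)$ be the vector $R^j(2,1)$ or $R^j(1,2)$ belonging to the largest form, without the factor $1/(1+\epsilon)$. Thus $F_0=\nabla\Phi_0$, where $\Phi_0(z)=\|z\|_1+\|z\|_\infty$.

For $\epsilon=0$, the arc

$$z(t)=(7/2-t^2,\ 3t-t^2/2),\qquad 0\le t\le1,$$

solves (4). It leaves the horizontal axis perpendicularly. It reaches the diagonal at $(5/2,5/2)$ with velocity $(-2,2)$, again perpendicularly. Reflections complete it to a regular periodic solution with eight arcs and positive angular velocity.

Perturb the initial radius and radial velocity by $(a,a')$, at fixed energy. To first order, the initial vertical velocity changes by $-2a/3$, and the time of arrival at the diagonal changes by $(5a/3+a')/4$. The final radius and radial velocity therefore change by $X(a,a')^\top$, where

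$$X=\frac1{\sqrt2}\begin{pmatrix}1/3&1\\-23/12&1/4\end{pmatrix}.$$

The next arc is the time-reversed mirror image of this one. With $E=\operatorname{diag}(1,-1)$, a quarter turn has derivative $EX^{-1}EX$. This matrix has determinant $1$ and trace $-11/6$. A full turn thus has eigenvalues $e^{\pm4i\omega}$, where $\cos\omega=-11/12$. They are nonreal, so Lemma 1 applies.

Now follow $\mathcal H=\frac12\|v\|^2+\Phi_\epsilon(z)$ for one turn from $x_\epsilon$. It is constant in sectors of the first type. In those of the second type, $F_\epsilon=(1+\epsilon)\nabla\Phi_\epsilon$, so $\dot{\mathcal H}=-\epsilon\dot\Phi_\epsilon$. Along the periodic solution, $\Phi_0$ falls from $15/2$ to $7$ in each of these four sectors. Hence $\mathcal H$ gains $2\epsilon+o(\epsilon)$ per turn. It is also multiplied by $\Lambda_\epsilon^2$, so $\Lambda_\epsilon>1$ for small $\epsilon>0$.

Fix such an $\epsilon<1$ and write $\Phi=\Phi_\epsilon$ and $\Lambda=\Lambda_\epsilon$. By Lemma 3, $\kappa$ has one value $\bar\kappa$ on the eight unit normals, viewed in $\mathbb R^3$. Multiplying a field by a positive constant multiplies its solutions by that constant. Therefore $(\bar\kappa/\sqrt5)F_\epsilon$ has an expanding attractor $(z^*,v^*)$, with $z^*$ inside a sector. Let $\bar z(t)$ denote its trajectory.

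**Step 2: starting from rest.** Write points of $\mathbb R^3$ as $(z',z_3)$. Let $\ell_1,\dots,\ell_8$ be the forms defining $\Phi(z')$, and add

$$\ell_0(z',z_3)=z_3-\rho\langle v^*,z'\rangle,$$

where $\rho>0$ is small. Let $u_j$ be the unit vector along $\nabla\ell_j$. Set $F=\kappa(u_j)u_j$ wherever $\ell_j$ is strictly largest.

The norm $\Phi$ is $3$-Lipschitz and satisfies $\Phi(z')\ge\|z'\|$. If $\rho\|v^*\|<1$, the form $\ell_0$ is inactive near the planar spiral, and there $\ddot z_3=0$. The return map modulo dilations thus has two additional eigenvalues, $\Lambda^{-2}$ and $\Lambda^{-1}$. Hence $x^*=((z^*,0),(v^*,0))$ is an expanding attractor.

Choose $z_3^*$ so that $\ell_0(z^*,z_3^*)=\Phi(z^*)$. Consider the solution that passes through this point at time zero with velocity $(v^*,-1/\rho)$.

Backward in time, it follows the ray $(z^*-av^*,z_3^*+a/\rho)$, $a>0$. Indeed, on this ray $\ell_0-\Phi\ge a(1/\rho-3\|v^*\|)>0$, and the acceleration is a constant positive multiple of $(v^*,-1/\rho)$. So the solution was at rest at some point $z_{\rm start}$ of the ray.

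Forward in time, it is $(\bar z(t),z_3^*-t/\rho)$. To check this, note that along this curve

$$\ell_0=\Phi(z^*)-t/\rho-\rho\langle v^*,\bar z(t)-z^*\rangle .$$

For $0<t\le1$, this gives $\Phi-\ell_0\ge(1/\rho-O(1))t>0$. For $t\ge1$, it gives $\ell_0<\rho\|v^*\|\|\bar z(t)\|<\Phi$ once $\rho$ is small. Thus $\ell_0$ stays inactive and the solution is regular.

The $j$th return of the spiral occurs at time $O(\Lambda^j)$. After dilation by $\Lambda^{-j}$, the third position and velocity tend to zero. Therefore $(z_{\rm start},0)$ is attracted to $x^*$. Let $K$ be the union of small closed balls of attracted states around these two points.

**Step 3: the loss.** For $p\ge2$, put

$$
f(\theta)=\frac12\Big(\sum_{j=0}^8\max\{\ell_j(\theta),0\}^p\Big)^{2/p}+\frac{\|\theta\|^2}{2p}.
$$

This function is strongly convex. It is smooth because the gradient of $\frac12\|x_+\|_p^2$ is the Lipschitz gradient of $\frac12\|\cdot\|_p^2$ evaluated at $x_+$. Also, $\nabla f(\lambda\theta)=\lambda\nabla f(\theta)$ for $\lambda>0$. As $p\to\infty$, we have $\nabla f\to\ell_j\nabla\ell_j$ uniformly on compact subsets of the cone where $\ell_j$ is strictly largest. On that cone $\ell_j>0$.

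**Step 4: the algorithm.** Rule (3) keeps the scales in a fixed compact subset of $(0,\infty)$. Hence $\mathbb E_t\|c^t\|^2\le A^2$ for a constant $A$ independent of $p$, $\eta$ and $\alpha$. Take $\zeta$ from Lemma 2. Then take $J$ and $\varrho$ from Lemma 3, valid for all nine vectors $u_j$.

Suppose $x_S^t$ is $\zeta$-good. By Markov's inequality, $\sum_{j<J}\|c^{t+j}\|\le JA/\varrho$ with conditional probability at least $1-\varrho$. On this event, (5) shows that the rescaled state moves by $O(1/(\alpha S))$ during the $J$ rounds. If $\alpha S$ is large, it remains $(\zeta/2)$-good and stays in the same cone. Moreover,

$$\nabla f(\theta)-m=\eta\alpha S^2\Big(\nabla f(z)+\frac{v}{\eta S}\Big).$$

Fix $p$ so that, at all $(\zeta/2)$-good states, the direction of $\nabla f(z)$ is within $\varrho/2$ of the corresponding $u_j$. Now let $S\ge C_1(1/\alpha+1/\eta)$ with $C_1$ large. Then $\eta S\ge C_1$ and $\eta\alpha S^2\ge4C_1^2$. Clipping is therefore active, and the residual has direction within $\varrho$ of $u_j$. Lemma 3 gives (6).

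Part (b) now follows from Lemma 2(b). For part (a), let $\mathcal C$ consist of the positive multiples of a small open ball around $z_{\rm start}$. If $\theta^0\in\mathcal C$ and $m^0=0$, then $x_S^0\in K$ for some $S$ of order $\sqrt{\|\theta^0\|/(\eta\alpha)}$. The assumed lower bound on $\|\theta^0\|$ makes $S$ large enough for Lemma 2(a). When $\sigma=0$ the run is deterministic, so an event of positive probability is certain. ∎

The convergence theorem of [2] also assumes bounded gradients, but this does not protect the estimated center. With identical users, the gradient bound does not appear in its conclusion. For any finite horizon, we can replace $f$ by its infimal convolution with a large multiple of $\|\cdot\|$. This bounds the gradients, preserves smoothness, and leaves the run unchanged with probability arbitrarily close to one.

For a fixed ball, the threshold in part (a) has the correct order.

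**Proposition 1.** *Let all users have the same $L$-smooth loss, bounded below. Let $b_i^t=r$, $\sigma=0$ and $m^0=0$, and define $G$ as in Section 2.2. If $\eta L(G+r)\le\alpha r/4$, then after at most $2G/(\alpha r)$ rounds the iteration coincides with gradient descent forever.*

*Proof.* As in [9], we show that clipping switches off. Let $e_t=\|\nabla f(\theta^t)-m^t\|$, so that $e_0\le G$. For $t\le2G/(\alpha r)$ we have $\|m^t\|\le2G$, and the step has length at most $\eta(2G+r)\le\alpha r/(2L)$. While $e_t>r$, it follows that $e_{t+1}\le e_t-\alpha r/2$.

Hence $e_t\le r$ at some time $t\le2G/(\alpha r)$. By then the parameters have moved at most $G/L$, so $f-\inf f\le2G^2/L$. On this sublevel set, $\|\nabla f\|\le2G$. An unclipped step is a gradient step, so it stays in the sublevel set. It also gives $e_{t+1}\le(1-\alpha)r+2\eta LG\le r$. Induction completes the proof. ∎

Taking $h_1=h_2=(s_i^0)^2$ in Theorem 1 gives a fixed ball, and the example can be rescaled to any $r$ and $L$. In that example $G$ is comparable to $L\|\theta^0\|$. Thus, for an absolute constant $C$, divergence occurs whenever

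$$C\alpha r/G\le\eta L\le\alpha G/(Cr).$$

For large $G/r$, worst-case instability therefore begins at $\eta=\Theta(\alpha r/(LG))$. This also determines the order of the threshold for single-node Clip21.

### 4.3 Comparison on regression

Now consider the quadratic losses

$$f_k(\theta)=\tfrac12\langle\theta,H\theta\rangle+\langle\xi_k,\theta\rangle,\qquad H\succ0,\qquad\sum_k\xi_k=0 .$$

The gradient variances do not depend on $\theta$, so the optimal scales of [2] are constant. Fix $b^t=b$ and write $D=\operatorname{diag}(b)$. Assume that $\|\xi_k/b\|<1$ for all $k$. With an exact center, no gradient would ever be clipped. The *noiseless* iteration has $\sigma=0$ and uses all users in every round.

**Theorem 2.** *Let $d\ge2$, and fix $b$, $(\xi_k)$ and $P\succ0$.*

*(a) Suppose $P$ is a multiple of $D^{-2}$. For every $H\succ0$, $\alpha\in(0,1]$ and $0<\eta\le1/\lambda_{\max}(PH)$, the noiseless iteration converges to the minimizer from every $(\theta^0,m^0)$.*

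*(b) Otherwise, there is $H\succ0$, with all eigenvalues of $PH$ arbitrarily close to $1$, for which the following holds for every $\eta>0$ and $\alpha\in(0,1]$. The noiseless iteration satisfies $\|\theta^t\|=\Omega(t^2)$ from a nonempty open set of states $(\theta^0,m^0)$. If $\sigma>0$, then $(\theta^t)$ is almost surely unbounded from every initial state.*

*Proof.* (a) The matrix $M=\eta D^{-1}HPD$ is symmetric and satisfies $0\prec M\preceq I$. Let $\psi\ge0$ be the Huber function, with $\nabla\psi=\operatorname{clip}$. The function $U(y)=\frac1n\sum_k\psi(y+\xi_k/b)$ is convex and $1$-smooth. Put

$$y^t=\frac{H\theta^t-m^t}{b},\qquad w^t=\nabla U(y^t),\qquad v^t=-MD^{-1}m^t,\qquad\Gamma=\alpha I+(1-\alpha)M .$$

The iteration becomes

$$v^{t+1}=v^t-\alpha Mw^t,\qquad y^{t+1}-y^t=v^{t+1}-\Gamma w^t .$$

We use a Lyapunov function of the classical Lur'e form,

$$V_t=U(y^{t-1})+\frac1{2\alpha}\|v^t\|_{M^{-1}}^2 .$$

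Convexity and smoothness give

$$U(y^t)-U(y^{t-1})\le\langle w^t,y^t-y^{t-1}\rangle-\tfrac12\|w^t-w^{t-1}\|^2 .$$

Since $\alpha M\preceq\Gamma\preceq I$, we obtain

$$
V_{t+1}-V_t\le-\langle w^t,\Gamma w^{t-1}\rangle-\tfrac12\|w^t-w^{t-1}\|^2+\tfrac\alpha2\|w^t\|_M^2\le-\tfrac12\|w^{t-1}\|_\Gamma^2 .
$$

Hence $w^t\to0$. On a ball of some radius $r_0>0$ we have $\nabla U(y)=y$. Monotonicity of $\nabla U$ then gives $\|\nabla U(y)\|\ge\min(\|y\|,r_0)$ everywhere. Thus $y^t\to0$, and in turn $v^t$, $m^t$ and $\theta^t$ tend to zero.

(b) Take $F(z)=PHz/\|D^{-1}Hz\|$. In the variable $y=D^{-1}Hz$, system (4) becomes

$$\ddot y=-YQy/\|y\|,\qquad Y=D^{-1}HD^{-1},\qquad Q=DPD .$$

The matrix $Q$ is not scalar, and we may choose any $Y\succ0$. Use an orthonormal basis in which $Q=\operatorname{diag}(q_1,\dots,q_d)$ with $q_1<q_2$. For $\mu$ slightly larger than $1$ and then $\epsilon>0$ small, take

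$$Y=Q^{-1}\operatorname{diag}(1,1,\mu,\dots,\mu)+\epsilon(e_1e_2^\top+e_2e_1^\top).$$

The eigenvalues of $YQ$, which are those of $PH$, are $1\pm\epsilon\sqrt{q_1q_2}$ and, if $d>2$, $\mu$.

The first two coordinates form an invariant plane. At $\epsilon=0$, it contains the unit circular orbit, of period $2\pi$. With angular momentum $\Omega$, the radial equation is $\ddot r=\Omega^2/r^3-1$. At fixed energy, the first variation of $\Omega$ vanishes on this orbit. Its return map therefore has the nonreal eigenvalues $e^{\pm2\pi i\sqrt3}$, and Lemma 1 applies. Furthermore,

$$\dot\Omega=\epsilon\,\frac{q_2y_2^2-q_1y_1^2}{\|y\|}.$$

One turn multiplies $\Omega$ by $\Lambda_\epsilon^3$, so

$$\Lambda_\epsilon^3=1+\pi(q_2-q_1)\epsilon+o(\epsilon)>1 .$$

Each remaining coordinate has the linearized equation $\ddot y_i=-\mu y_i/\|y\|$. Its evolution over one turn has determinant one, and at $\epsilon=0$ it has the nonreal eigenvalues $e^{\pm2\pi i\sqrt\mu}$. Removing the dilation multiplies this block by $\operatorname{diag}(\Lambda_\epsilon^{-2},\Lambda_\epsilon^{-1})$. The eigenvalues remain nonreal, so their modulus is $\Lambda_\epsilon^{-3/2}<1$. We have an expanding attractor in dimension $d$.

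Finally,

$$\nabla f_k(\theta)-m=\eta\alpha S^2\Big(Hz+\frac{P^{-1}v}{\eta S}+\frac{\xi_k}{\eta\alpha S^2}\Big).$$

Thus $\mathbb E_tPc^t\to F(z^t)$ uniformly on $\zeta$-good states as $S\to\infty$. Lemma 2, with $J=1$ and $K$ a small ball around the attractor, gives both claims. ∎

The proof of (a) needs only the symmetry of $M$. It therefore also covers $P=I$ with diagonal $H$, which includes the regression example of [2]. In general, the optimal scales of [2] satisfy $b_i^2\propto s_i$, where $s_i$ is the standard deviation of the $i$th gradient coordinate. The safe learning rates are then proportional to $1/s_i$, as in centered RMSProp.

## 5 AdaCliP with a moving radius

The example in Theorem 1 exists even for a ball, so matching the preconditioner does not suffice beyond quadratics. The remaining problem is that the gradient can move faster than the center. We therefore enlarge the ellipsoid after long steps.

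Fix a public shape $b$, with smallest and largest entries $b_{\min}$ and $b_{\max}$. Use $b^t=r_tb$, where

$$
r_{t+1}=\max\Big\{1,\ \Big(1-\frac\alpha4\Big)r_t+\frac{4L}{b_{\min}}\|\theta^{t+1}-\theta^t\|\Big\}.
\tag{7}
$$

A radius tied to the step length is used for gradient differences in DIFF2 [12]. Shrinking a region around an improving estimate is the idea behind zooming quantizers [13] and CoinPress [14].

**Algorithm 1.**

1. Set $m^0=0$ and choose a public bound $r_0\ge\max\{1,4\|\nabla f(\theta^0)/b\|\}$.
2. Run (1), (2) and (7) for $T_0=\lceil(4/\alpha)\log r_0\rceil$ rounds with learning rate zero. At the end, $r_{T_0}=1$.
3. Run $T$ further rounds with learning rate $\eta$.

The radius depends only on released values. The privacy cost is therefore that of $T_0+T$ rounds of AdaCliP.

**Theorem 3.** *Let $f$ be $L$-smooth and bounded below, and let users be sampled independently and uniformly. Suppose that*

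$$\mathbb E_k\|(\nabla f_k(\theta)-\nabla f(\theta))/b\|^2\le\gamma\le1/8\qquad\text{for all }\theta .$$

*Put $\nu^2=(\gamma+\sigma^2)/B$ and let $\delta\in(0,1)$. For a sufficiently small absolute constant $c_0$, assume*

$$
\alpha(1+\sigma^2)\Big(d+\log\frac{T_0+T}{\delta}\Big)\le c_0B,\qquad
\eta L\le\min\Big\{\frac12,\ \frac{\alpha b_{\min}}{32\nu\|b\|}\Big\}.
$$

*Then there is an event $\mathcal E$ of probability at least $1-\delta$ such that*

$$
\mathbb E\Big[\frac{\mathbf 1_{\mathcal E}}{T}\sum_{t=T_0}^{T_0+T-1}\|\nabla f(\theta^t)\|^2\Big]
\le\frac{2(f(\theta^0)-\inf f)}{\eta T}
+\underbrace{\frac{\gamma^2b_{\max}^2}{4}}_{\text{clipping bias}}
+\underbrace{4L\eta\nu^2\|b\|^2}_{\text{sampling and privacy noise}} .
$$

The proof is in Appendix C. The noise term remains proportional to $\|b\|^2$, the quantity that AdaCliP minimizes. Neither an exact center nor a uniform gradient bound is needed. The initial gradient affects the parameter choices only through the logarithmic warm-up.

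## 6 Conclusion

Estimating the clipping center from earlier outputs can make private SGD diverge, even when all users agree and the loss is strongly convex. We characterized when the noiseless loop is safe on quadratics, found the order of the critical learning rate for a fixed ball, and gave a radius rule that avoids this restriction.

The constants in the counterexamples come from compactness and are not explicit, and we report no experiments. Almost sure divergence from a good starting point may take far longer than a privacy budget allows; Theorem 1(a) is the finite-time statement. Decaying learning rates, and a version of Theorem 3 that also learns the shape $b$, remain to be studied.

## Appendix A: From the differential equation to the algorithm

*Proof of Lemma 2.* We first show that approximate solutions expand, and then that the algorithm is an approximate solution.

**Approximate solutions.** Call a path $(z(\tau),v(\tau))$ a *$\zeta$-solution* if there is a measurable function $a$, with $\|a\|\le A$, such that

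$$\Big\|z(\tau)-z(0)-\int_0^\tau v\Big\|\le\zeta,\qquad\Big\|v(\tau)-v(0)+\int_0^\tau a\Big\|\le\zeta$$

at all times, and $\|a(\tau)-F(z(\tau))\|\le\zeta$ whenever the state is $\zeta$-good. These conditions become stronger as $\zeta$ decreases.

For $x\in K$, choose $T_x\ge1$ and $\lambda_x\ge2$ so that its regular solution lies in $\lambda_x\star\operatorname{int}K$ at time $T_x$. Consider $\zeta_j$-solutions on $[0,T_x]$, where $\zeta_j\to0$ and the initial states tend to $x$. They lie within $O(\zeta_j)$ of uniformly Lipschitz paths. By Arzelà–Ascoli, every subsequence has a uniformly convergent further subsequence.

Any limit has Lipschitz $v$ and satisfies $\dot z=v$. It also satisfies $\dot v=-F(z)$ wherever $z\notin W$. So it agrees with the regular solution until the first crossing of $W$. Its velocity there is continuous and transversal, so it enters the same next cone. By induction over the crossings, the limit is the regular solution.

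Consequently, for small $\zeta$, all $\zeta$-solutions starting near $x$ end in $\lambda_x\star K$ and keep $\|z\|\ge\zeta$. Cover $K$ by finitely many such neighborhoods. We obtain one value of $\zeta$ and finitely many pairs $(T_x,\lambda_x)$ that serve all of $K$. Let $T$ be the largest of these times.

**One epoch.** Suppose $x_S^{t_0}\in K$ with $S\ge S_0$, and take the corresponding pair $(T_x,\lambda_x)$. Divide the following rounds into blocks of length $J$. Define

$$x(\tau)=x_S^{\,t_0+J\lfloor S\tau/J\rfloor},\qquad0\le\tau\le T_x .$$

Let $a(\tau)$ be the conditional mean of the average of $Pc^t$ over the current block, given the history at the start of that block. Then $\|a\|\le A$, and (6) is the required bound on $a-F$.

There are at most $ST/J$ complete blocks. In each one, $S^{-1}\sum\|Pc^t\|$ has conditional second moment at most $(JA/S)^2$. By the martingale maximal inequality and Chebyshev's inequality, the following both hold except with probability $O(1/S)$:

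- the partial sums of the centered block increments of $v$ have norm at most $\zeta/2$;
- within each complete block, $S^{-1}\sum\|Pc^t\|\le\zeta/(2T)$.

Here and below, the constants depend only on $K,A,T,\zeta$ and $J$.

By (5), the error in the integral equation for $v$ is then at most $\zeta/2+JA/S$. In particular, $v$ is bounded by a constant throughout the epoch. The error in the equation for $z$ is at most $\zeta/2+O(1/(\alpha S))$. For large $\alpha S$, the path is therefore a $\zeta$-solution.

The position moves by $O(1/(\alpha S))$ within a block, so $\|z^t\|\ge\zeta/2$ in every round of the epoch. The epoch lasts between $1$ and $TS$ rounds. At its end, the state at scale $\lambda_xS$ belongs to $K$.

**Part (a).** Repeat this argument. The scale at least doubles after each epoch, so the failure probabilities sum to $O(1/S)$. During an epoch of scale $S'$, we have $t\le2TS'$ and $\|\theta^t\|\ge\eta\alpha S'^2\zeta/2$. Since $S\le S'$, the claim follows.

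**Part (b).** From the open set of states with $x_{S_0}\in\operatorname{int}K$, the probability that $\|\theta^t\|\to\infty$ is at least $1/2$. Two rounds of (2) give

$$m^{t+2}=m^t+\alpha(c^t+c^{t+1}),\qquad\theta^{t+2}=\theta^t-\eta P\big(2m^t+(1+\alpha)c^t+c^{t+1}\big).$$

This is an affine bijection in $(c^t,c^{t+1})$. The conditional density of that pair is bounded below on each compact set, uniformly over the history. Hence, for each $r$, there is $p_r>0$ such that the conditional probability of $\|\theta^j\|\to\infty$ is at least $p_r$ whenever $\|\theta^t\|+\|m^t\|\le r$.

By Lévy's zero–one law, infinitely many such times would almost surely force $\|\theta^j\|\to\infty$, which is contradictory. Taking $r=1,2,\dots$ shows that $\|\theta^t\|+\|m^t\|\to\infty$ almost surely. Finally,

$$m^{t+1}=(1-\alpha)m^t+\frac\alpha\eta P^{-1}(\theta^t-\theta^{t+1}),$$

so bounded parameters would give bounded centers. The parameters are therefore unbounded. ∎

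## Appendix B: Averaging the variance estimator

*Proof of Lemma 3.* The vector $(s^t)^2$ stays in a fixed compact cube in $(0,\infty)^3$ that contains $(s^0)^2$ and $[h_1,h_2]^3$. For a unit vector $u$, consider the Markov chain on this cube obtained by feeding

$$c^t=\frac{u}{\|u/b^t\|}+\frac{\sigma}{\sqrt B}\,b^tN^t$$

into (3). We claim that $\mathbb E[1/\|u/b^t\|]$ converges to a limit $\kappa(u)>0$, uniformly in the initial state.

If $h_1=h_2$, the scales converge deterministically, and the claim is immediate.

Otherwise $\sigma>0$. Given the past, the coordinates of $c^t$ are independent Gaussians. Their means are bounded, and their variances are bounded above and away from zero. The law of the clamped vector in (3) therefore dominates a fixed positive multiple of the uniform law on $(h_1,h_2)^3$. After $j$ steps,

$$(s^j)^2=\beta_2^j(s^0)^2+(1-\beta_2^j)Y,$$

where $Y$ is a convex combination of $j$ clamped vectors. The law of $Y$ dominates a positive multiple of the law of the same combination of independent uniform vectors. That law has a density bounded below on compact subsets of $(h_1,h_2)^3$.

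Choose $j$ so that $\beta_2^j$ is small. For all initial states, the law of $(s^j)^2$ then dominates one fixed positive multiple of Lebesgue measure on the middle-third cube of $[h_1,h_2]^3$. This is Doeblin's condition. The chain has a unique stationary law and converges to it uniformly in total variation, which proves the claim.

Changing signs in $u$ does not change the law of the chain. Permuting $u$ permutes its coordinates. Hence $\kappa$ has the stated symmetries.

For large $J$, the expected average of $J$ outputs of this chain is within $\zeta/2$ of $\kappa(u)u$, from every initial state. Couple the chain with the algorithm by using the same initial scales and Gaussian vectors. The noise terms have mean zero, so only the bounded clipped terms matter.

While clipping is active, these $J$ terms are continuous functions of the initial scales, the $J$ residual directions and the Gaussian vectors. Restrict the Gaussian vectors to a ball whose complement has sufficiently small probability. By uniform continuity, for small $\varrho$ the two expected averages differ by at most $\zeta/2$. ∎

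## Appendix C: Convergence analysis with a moving radius

*Proof of Theorem 3.* Put $y^t=(\nabla f(\theta^t)-m^t)/(r_tb)$. Let $\tau$ be the first time at which $\|y^t\|>1/2$, and let $\mathcal E=\{\tau\ge T_0+T\}$. Write

$$\frac{c^t}{r_tb}=y^t+e^t+\chi^t,$$

where $e^t$ is the conditional bias and $\mathbb E_t\chi^t=0$.

**Bias and variance.** If $\|y\|\le1/2$, then

$$\|y+\xi-\operatorname{clip}(y+\xi)\|\le(\|\xi\|-1/2)_+\le\|\xi\|^2/2 .$$

Thus, for $t<\tau$, we have $\|e^t\|\le\gamma/(2r_t^2)\le1/16$. Let $\bar g^t=\mathbb E_t(m^t+c^t)$. Since clipping is $1$-Lipschitz and $r_t\ge1$,

$$
\|\bar g^t-\nabla f(\theta^t)\|\le\frac{\gamma b_{\max}}2,\qquad
\mathbb E_t\|m^t+c^t-\bar g^t\|^2\le\nu^2r_t^2\|b\|^2 .
\tag{8}
$$

By Hoeffding's lemma, each unit projection of $\chi^t$ is conditionally sub-Gaussian with variance parameter $\varsigma^2=(1+\sigma^2)/B$.

**The center keeps up.** The vector $\nabla f/b$ changes by at most $L\|\theta^{t+1}-\theta^t\|/b_{\min}$ in one round. Rule (7) therefore gives

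$$
\|y^{t+1}\|\le\max\Big\{\frac14,\ \Big\|p^t-\frac{\alpha\chi^t}{1-\alpha/4}\Big\|\Big\},\qquad
p^t=\frac{(1-\alpha)y^t-\alpha e^t}{1-\alpha/4}.
$$

Set $Y_t=\max(\|y^t\|,1/4)$, so that $Y_0=1/4$. For $t<\tau$ we have $\|p^t\|\le(1-\alpha/2)Y_t$, and hence

$$Y_{t+1}^2\le\max\Big\{\frac1{16},\ Y_t^2-\frac\alpha{32}+X_t+4\alpha^2\|\chi^t\|^2\Big\}.$$

Here $X_t=-2\alpha\langle p^t,\chi^t\rangle/(1-\alpha/4)$ is conditionally centered and sub-Gaussian with variance parameter $4\alpha^2\varsigma^2$. Set $X_t=0$ for $t\ge\tau$.

A net argument on the unit sphere shows that, with probability at least $1-\delta/2$, all rounds satisfy

$$\|\chi^t\|^2=O\big(\varsigma^2(d+\log((T_0+T)/\delta))\big).$$

For small $c_0$, this implies $4\alpha^2\|\chi^t\|^2\le\alpha/64$.

Suppose this holds and $\tau<T_0+T$. Let $t_1<\tau$ be the last time with $Y_{t_1}=1/4$. Then

$$\sum_{t=t_1}^{\tau-1}\Big(X_t-\frac\alpha{64}\Big)>\frac3{16}.$$

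For each fixed $t_1$, the exponential of these partial sums times $1/(128\alpha\varsigma^2)$ is a supermartingale. By Ville's inequality, the sums ever exceed $3/16$ with probability at most $\exp(-3/(2048\alpha\varsigma^2))$. A union bound over $t_1$ gives $\Pr(\mathcal E)\ge1-\delta$.

**Descent.** All sums below run over $T_0\le t<\min(\tau,T_0+T)$. Define

$$V_1=\mathbb E\sum\|\bar g^t\|^2,\qquad V_2=\nu^2\|b\|^2\,\mathbb E\sum r_t^2 .$$

Both are finite, because the horizon is finite and the noise is Gaussian. Smoothness, (8), and the identity $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ give

$$
\mathbb E\sum\|\nabla f(\theta^t)\|^2\le\frac{2(f(\theta^0)-\inf f)}\eta+\frac{T\gamma^2b_{\max}^2}4-(1-L\eta)V_1+L\eta V_2 .
\tag{9}
$$

By (7),

$$r_{t+1}-1\le(1-\alpha/4)(r_t-1)+\frac{4L}{b_{\min}}\|\theta^{t+1}-\theta^t\| .$$

Since $r_{T_0}=1$, Young's convolution inequality yields

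$$\sum(r_t-1)^2\le\Big(\frac{16L}{\alpha b_{\min}}\Big)^2\sum\|\theta^{t+1}-\theta^t\|^2 .$$

The last sum has expectation at most $\eta^2(V_1+V_2)$. Using $r_t^2\le2+2(r_t-1)^2$ and the bound on $\eta$, we obtain

$$V_2\le2T\nu^2\|b\|^2+\tfrac12(V_1+V_2).$$

Hence $V_2\le4T\nu^2\|b\|^2+V_1$. Substitute this into (9), use $L\eta\le1/2$, and divide by $T$. On $\mathcal E$, the sum contains all $T$ training rounds, which proves the theorem. ∎
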